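\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\lcm}{lcm}

\title{A Short Proof of the Syndrome Distribution Theorem for Truncated Binary Cyclic Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In blind reconstruction of a binary cyclic code, a receiver guesses a length $n$ and a nonconstant factor $f(X)$ of $X^n+1$, and examines the syndromes of $n$-bit blocks modulo $f(X)$.
For noise-free blocks cut from within one uniformly chosen codeword of a longer, non-degenerate code, Yardi and Vijayakumaran gave a necessary condition and a sufficient condition for the syndrome distribution to be restricted uniform.
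In this paper, we derive both from a single dimension count.
For such blocks, the syndrome is uniform on a subspace of dimension $\min\{\deg f,\,k_0-\deg\gcd(f^{\perp},g_0^{\perp})\}$, where $k_0$ is the dimension of the true code and $f^{\perp}$, $g_0^{\perp}$ generate the duals of the guessed and true codes.
The formula also shows that, under the hypotheses of their theorem, their sufficient condition is necessary.
The proof is self-contained and uses no linear recurring sequences.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A receiver that intercepts coded data has to identify the code before it can decode.
This task is called \textit{blind reconstruction}, and for general linear codes it is NP-hard~\cite{Valembois}.
For binary cyclic codes, Yardi et al.~\cite{EW} treat the case of known length, while Zhou et al.~\cite{ZhouCyclic,ZhouBCH} and Yardi et al.~\cite{TCOM} allow the length to be unknown.
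More recent work considers erasure channels~\cite{YardiBEC} and an approach to code identification through subspace codes~\cite{Singh}.

The methods for unknown length try a length $n$, a synchronization, and a factor $f(X)$ of $X^n+1$.
They cut the data into $n$-bit blocks and judge the guess by the syndromes of the blocks, that is, by their remainders modulo $f(X)$.
To analyze such a test, one must know how the syndromes behave when the guess is wrong.

Yardi and Vijayakumaran~\cite{YV} studied this question for a non-degenerate code of length $n_0$ and dimension $k_0$ with uniformly chosen codewords.
They showed that, when $n$ is not a multiple of $n_0$, a noise-free syndrome is either uniform or \textit{restricted uniform}, which here amounts to being uniform on a nonzero proper subspace.
Their main theorem~\cite[Theorem~1]{YV} concerns a block inside one codeword, with $k_0<n<n_0$ and $\deg f\le k_0$.
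It gives a necessary condition and a sufficient condition for the restricted uniform case.

The only earlier proof of that theorem known to us is the one in~\cite[Appendices~A--C]{YV}. It has three parts.
\begin{enumerate}[(a)]
\item The possible distributions are classified by a case analysis of the syndrome coefficients, and a result of~\cite{TCOM} excludes a constant syndrome.
\item Necessity is proved by comparing degrees in two factorizations of a vector that lies in two dual codes.
\item Sufficiency is proved by constructing periodic codewords from linear recurring sequences, and then counting them to estimate the probability of the zero syndrome.
\end{enumerate}

We keep two ideas from~\cite{YV}: intersecting the two dual codes, and padding a vector of the intersection with zeros.
Our observation is that this intersection consists of \textit{all} multiples of one polynomial that have degree less than $n$.
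Its dimension is therefore known exactly, and it decides both directions at once.
Part~(c), with its supporting theory, is then not needed.
The observation is a variant of the textbook fact that two cyclic codes of equal length intersect in the code generated by the least common multiple of their generators~\cite[Theorem~4.3.7]{HP}.
The contributions of the paper are the following.
\begin{enumerate}[(1)]
\item For a noise-free block inside one codeword, we find the dimension of the support of the syndrome (Theorem~\ref{thm:dim}).
\item We deduce the whole of~\cite[Theorem~1]{YV}, and show that under its hypotheses the sufficient condition is also necessary (Theorem~\ref{thm:main}).
\item We replace part~(a), including the result taken from~\cite{TCOM}, by linearity and one telescoping identity (Proposition~\ref{prop:types}).
\end{enumerate}
The only theorem on cyclic codes that we use is the standard formula for the generator of the dual code, and we include its proof.

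\textit{Organization:}
Section~\ref{sec:model} sets up the model and definitions.
Section~\ref{sec:results} states the results and gives examples, and Section~\ref{sec:conclusion} concludes.
The proofs are in Appendices~A--D.

\textit{Notation:}
All vectors and polynomials are over $\mathbb{F}_2$.
We identify $\mathbf{a}=[a_0\ \cdots\ a_{n-1}]$ with $\mathbf{a}(X)=\sum_i a_iX^i$, and so identify $\mathbb{F}_2^n$ with the space $\mathcal{P}_n$ of polynomials of degree less than $n$.
The argument $X$ is often omitted.
If $a(0)=1$, the reciprocal of $a$ is $a^{*}(X)=X^{\deg a}a(1/X)$.
Taking reciprocals preserves degrees and products, is an involution, and fixes $X^n+1$.

\section{System model and preliminaries}
\label{sec:model}

For a factor $g$ of $X^n+1$, the cyclic code $C(n,g)$ is the set of multiples of $g$ in $\mathcal{P}_n$.
It has dimension $n-\deg g$ and is closed under cyclic shifts.
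The transmitter sends independent, uniformly chosen codewords of $C(n_0,g_0)$, whose dimension is $k_0$.
A \textit{block} consists of $n$ consecutive bits at a fixed position of this noise-free stream.
The receiver's candidate is a factor $f$ of $X^n+1$, and throughout we write
\[
d=\deg f\ge 1 .
\]

\begin{definition}
\label{def:degenerate}
The code $C(n_0,g_0)$ is degenerate if $n_0$ has a divisor $t<n_0$ such that every codeword consists of $n_0/t$ copies of its first $t$ bits.
\hfill$\square$
\end{definition}

\subsection{Preliminaries}

We first recall the standard description of the dual of a cyclic code~\cite[Ch.~4]{HP}.

\begin{lemma}
\label{lem:dual}
If $g$ divides $X^n+1$, the dual of $C(n,g)$ is $C(n,g^{\perp})$, where $g^{\perp}=(X^n+1)/g^{*}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

The duals of the guessed code and the true code thus have generators
\[
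f^{\perp}=\frac{X^n+1}{f^{*}},\qquad g_0^{\perp}=\frac{X^{n_0}+1}{g_0^{*}},
\]
of degrees $n-d$ and $k_0$ respectively.
The next definition serves only to state the theorem of~\cite{YV} in its original terms.

\begin{definition}
\label{def:order}
Let $m^{\perp}$ be a polynomial with constant term $1$.
Its order is the least $n'\ge1$ with $X^{n'}\equiv1 \pmod{m^{\perp}}$.
The associated minimal generating polynomial is
\begin{equation}
m=\frac{X^{n'}+1}{(m^{\perp})^{*}}.
\label{eq:m}
\end{equation}
\hfill$\square$
\end{definition}

In~\cite[Definition~7]{YV}, the same polynomial~(\ref{eq:m}) is attached to a linear recurring sequence with minimal polynomial $m^{\perp}$.
Since $n'$ is the multiplicative order of $X$ modulo $m^{\perp}$, we have $m^{\perp}\mid X^n+1$ if and only if $n'\mid n$.

Following~\cite{YV}, a distribution on $\mathcal{P}_d$ that gives equal probability to $2^{\rho}$ points and zero to the rest is called
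\begin{enumerate}[(1)]
\item \textit{degenerate} if $\rho=0$,
\item \textit{uniform} if $\rho=d$,
\item \textit{restricted uniform} if $0<\rho<d$.
\end{enumerate}
The syndrome of a block is a linear function of the codewords that the block meets, and the nonempty fibers of a linear map have equal size.
Hence the syndrome is uniform on a subspace of $\mathcal{P}_d$, and its type is decided by the dimension $\rho$ of that subspace.
This is a standard argument; see, for example,~\cite[Lemma~3]{GZ}.

\section{Syndrome distribution of noise-free blocks}
\label{sec:results}

For $1\le\ell\le n_0$, let
\[
\mathcal{W}(\ell)=\{\mathbf{v}(X)\bmod X^{\ell} : \mathbf{v}\in C(n_0,g_0)\}
\]
be the space of $\ell$-bit prefixes of codewords.
By cyclicity, the bits in any $\ell$ consecutive positions of a random codeword are uniform on $\mathcal{W}(\ell)$.
We begin by excluding $\rho=0$.
The following statement contains~\cite[Proposition~1]{YV}, where this exclusion is quoted from~\cite{TCOM}.

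\begin{proposition}
\label{prop:types}
Let $C(n_0,g_0)$ be non-degenerate and let $f$ be a nonconstant factor of $X^n+1$.
If a block is not a concatenation of complete codewords, in particular if $n_0\nmid n$, then its syndrome is uniform or restricted uniform.
\end{proposition}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

We write $r(X)$ for the syndrome of a block inside one codeword, and $r'(X)$ for that of a block that crosses a codeword boundary.

\subsection{The distribution of $r(X)$}

A block inside one codeword may be taken to be a prefix. Thus
\begin{equation}
r(X)=\big(\mathbf{v}(X)\bmod X^n\big)\bmod f(X),
\label{eq:r}
\end{equation}
with $\mathbf{v}$ uniform on $C(n_0,g_0)$. Put
\[
D=\gcd(f^{\perp},g_0^{\perp}).
\]

\begin{theorem}
\label{thm:dim}
Let $C(n_0,g_0)$ be a binary cyclic code of dimension $k_0$, let $n\le n_0$, and let $f$ be a factor of $X^n+1$ of degree $d\ge1$.
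Then the syndrome~(\ref{eq:r}) is uniform on a subspace of dimension
\begin{equation}
\rho=\min\{d,\ k_0-\deg D\}.
\label{eq:rho}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

The theorem of Yardi and Vijayakumaran follows by rewriting the inequality $\rho<d$.

\begin{theorem}
\label{thm:main}
Let $C(n_0,g_0)$ be a non-degenerate binary cyclic code of dimension $k_0$, let $k_0<n<n_0$, and let $f$ be a factor of $X^n+1$ of degree $d$, where $1\le d\le k_0$.
The following are equivalent.
\begin{enumerate}[(i)]
\item The syndrome~(\ref{eq:r}) is restricted uniform.
\item $\deg D>k_0-d$.
\item The polynomial $g_0^{\perp}$ has a nonconstant factor $m^{\perp}$ of order $n'<n_0$ such that $n=bn'$ for some integer $b\ge1$, $\deg m^{\perp}>k_0-d$, and
\begin{equation}
f \ \big|\ m\cdot\big(1+X^{n'}+\cdots+X^{(b-1)n'}\big),
\label{eq:cond}
\end{equation}
where $m$ is given by~(\ref{eq:m}).
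\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

The sufficiency part of~\cite[Theorem~1]{YV} is (iii)$\Rightarrow$(i).
Its necessity part says that (i) forces $g_0^{\perp}$ to have a factor of order less than $n_0$, which is contained in (i)$\Rightarrow$(iii).
Nothing is lost by assuming $d\ge1$, since for $f=1$ all three statements are false.

We illustrate~(\ref{eq:rho}) on the two codes of~\cite[Examples~1 and~2]{YV}. No enumeration of codewords is needed.

\begin{example}
Let $n_0=15$ and $g_0^{\perp}=(X^2+X+1)(X^4+X^3+1)$, so that $k_0=6$.
For $n=9$ and $f=X^6+X^3+1$, we have $f^{\perp}=X^3+1$ and $D=X^2+X+1$.
Hence $\rho=\min\{6,4\}=4$, and the zero syndrome has probability $1/16$, as reported in~\cite{YV}.
\hfill$\square$
\end{example}

\begin{example}
Let $n_0=15$ and $g_0^{\perp}=(X^2+X+1)(X^5+1)$, so that $k_0=7$.
For $n=10$ and $f=X^4+X^3+X^2+X+1$, we have $f^{\perp}=(X+1)(X^5+1)$ and $D=X^5+1$.
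Hence $\rho=\min\{4,2\}=2$, which accounts for the four equally likely syndromes found in~\cite{YV}.
\hfill$\square$
\end{example}

\subsection{Remarks on the distribution of $r'(X)$}

Blocks that cross a boundary lie outside the main theorem, and we do not give a dimension formula for them.
If $n<n_0$, such a block meets two codewords.
Taking these two codewords equal produces every element of $\mathcal{W}(n)$, so the support of $r'(X)$ contains that of $r(X)$.
Thus~(\ref{eq:rho}) is a lower bound on its dimension, and $r'(X)$ is uniform whenever $r(X)$ is.
This last statement is~\cite[Theorem~2]{YV}, which rests on the same inclusion.

In general, $r'(X)$ is a sum of independent contributions, one from each codeword met, so it is uniform as soon as one contribution is uniform.
Theorem~3 of~\cite{YV} asserts that all contributions must be uniform.
We do not use that assertion, and the next example shows that it needs correction.

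\begin{example}
Take $C(7,X^3+X+1)$, $n=9$, and $f=X^2+X+1$.
Consider a block made of one complete codeword and one bit on either side.
The first bit contributes only $0$ or $1$, which is not uniform on $\mathcal{P}_2$.
The complete codeword contributes $Xu\,g_0\equiv X^2u\pmod f$, with $u$ uniform on $\mathcal{P}_4$.
This is uniform on $\mathcal{P}_2$, and hence so is $r'(X)$.
\hfill$\square$
\end{example}

\section{Conclusion}
\label{sec:conclusion}

For a noise-free block inside one codeword of a binary cyclic code, the linear relations satisfied by the syndrome correspond to the common multiples of $f^{\perp}$ and $g_0^{\perp}$ of degree less than $n$.
Counting these multiples gives the size of the support.
It also gives both directions of the main theorem of~\cite{YV} and, under the same hypotheses, turns that theorem into an equivalence.

\section*{Appendix A: Proof of Lemma~\ref{lem:dual}}

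Let $h=(X^n+1)/g$ and $k=\deg h$, so that $g^{\perp}=h^{*}$.
The codes $C(n,g)$ and $C(n,h^{*})$ have bases $X^ig$, $0\le i<k$, and $X^jh^{*}$, $0\le j<n-k$.
The inner product of $X^ig$ and $X^jh^{*}$ is $\sum_t g_{t-i}h_{k+j-t}$, the coefficient of $X^{k+j-i}$ in $gh=X^n+1$.
It is zero because $0<k+j-i<n$.
The two codes are therefore orthogonal, and their dimensions add up to $n$.
\hfill$\blacksquare$

\section*{Appendix B: Proof of Proposition~\ref{prop:types}}

By Section~\ref{sec:model}, we only have to show that the syndrome is not identically zero. Suppose that it is.
The block meets some codeword in exactly $\ell$ positions, with $0<\ell<n_0$.
Set all other codewords to zero.
Since $f$ is coprime to $X$, it follows that $f$ divides every element of $\mathcal{W}(\ell)$.
For each codeword $\mathbf{v}$, both sums in
\[
\sum_{i=0}^{\ell-1}v_iX^i+X\sum_{i=0}^{\ell-1}v_{i+1}X^i=v_0+v_{\ell}X^{\ell}
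\]
lie in $\mathcal{W}(\ell)$, so $f$ divides $v_0+v_{\ell}X^{\ell}$.
As $f$ divides neither $1$ nor $X^{\ell}$, we get $v_0=v_{\ell}$.
Applying this to all cyclic shifts of $\mathbf{v}$ shows that $\mathbf{v}$ is invariant under a cyclic shift by $\ell$, and hence under a shift by $\gcd(\ell,n_0)<n_0$.
The code is then degenerate, a contradiction.
\hfill$\blacksquare$

\section*{Appendix C: Proof of Theorem~\ref{thm:dim}}

Write $\mathcal{W}=\mathcal{W}(n)$.
Reduction modulo $f$ on $\mathcal{P}_n$ has kernel $K=C(n,f)$, of dimension $n-d$.
The syndrome is uniform on the image of $\mathcal{W}$, which has dimension
\begin{equation}
\rho=\dim(\mathcal{W}+K)-\dim K=d-\dim(\mathcal{W}^{\perp}\cap K^{\perp}).
\label{eq:codim}
\end{equation}

Let $\mathbf{a}\in\mathcal{P}_n$.
By Lemma~\ref{lem:dual}, $\mathbf{a}\in K^{\perp}$ if and only if $f^{\perp}\mid\mathbf{a}$.
Also, $\mathbf{a}\in\mathcal{W}^{\perp}$ if and only if $\mathbf{a}$, followed by $n_0-n$ zeros, is orthogonal to $C(n_0,g_0)$.
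Appending zeros does not change the polynomial, so by Lemma~\ref{lem:dual} this holds if and only if $g_0^{\perp}\mid\mathbf{a}$.

Hence $\mathcal{W}^{\perp}\cap K^{\perp}$ is the set of multiples in $\mathcal{P}_n$ of $\lcm(f^{\perp},g_0^{\perp})$.
This polynomial has degree $(n-d)+k_0-\deg D$, so
\[
\dim(\mathcal{W}^{\perp}\cap K^{\perp})=\max\{0,\ d-k_0+\deg D\}.
\]
Substituting in~(\ref{eq:codim}) gives~(\ref{eq:rho}).
\hfill$\blacksquare$

\section*{Appendix D: Proof of Theorem~\ref{thm:main}}

Proposition~\ref{prop:types} gives $\rho>0$.
So (i) means $\rho<d$, which by~(\ref{eq:rho}) is (ii).

Next, let $m^{\perp}$ be any polynomial of order $n'$ with $n=bn'$.
By~(\ref{eq:m}), the right side of~(\ref{eq:cond}) equals $(X^n+1)/(m^{\perp})^{*}$. Therefore
\begin{equation}
\text{(\ref{eq:cond})}\iff f\cdot(m^{\perp})^{*}\mid X^n+1\iff m^{\perp}\mid f^{\perp},
\label{eq:translate}
\end{equation}
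where the second step takes reciprocals.

If (iii) holds, then~(\ref{eq:translate}) gives $m^{\perp}\mid D$, so $\deg D\ge\deg m^{\perp}>k_0-d$.
This is (ii).

If (ii) holds, take $m^{\perp}=D$.
It divides $g_0^{\perp}$ and has degree greater than $k_0-d\ge0$.
It also divides $f^{\perp}$, and hence $X^n+1$, so its order $n'$ divides $n$ and is less than $n_0$.
Now~(\ref{eq:translate}) gives~(\ref{eq:cond}), and (iii) holds.
\hfill$\blacksquare$

\end{document}
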